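\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{\bf First order EM for spike mixtures: a short proof of convergence through the posterior log-odds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem behind \emph{smoothEM}, the procedure of Dang, Cremona and Chiaromonte for separating spikes from a smooth curve. The theorem gives a geometric rate for first order Expectation-Maximization (EM) in a two-component Gaussian mixture with unknown weight, shift and variance. We prove it from one exact identity and one pointwise bound on the posterior log-odds. The radius, step size and constants $\nu$ and $L$ are the original ones, while the error constant $\gamma$ is explicit and of smaller order. The sample level theorem follows from the same one-step estimate. Beyond calculus, we need only the Gaussian moment generating function and the strong law of large numbers.
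\end{abstract}

\section{Introduction and Motivation}

When a smooth signal is observed with noise and occasional spikes, the departures from the signal can be described by the mixture
\begin{equation}\label{model}
\xi\sim\alpha^*N(0,\sigma^{*2})+(1-\alpha^*)N(\mu^*,\sigma^{*2}),\qquad \alpha^*\in(0.5,1).
\end{equation}
\citet{dang} build \emph{smoothEM} on this model. Their main theorem shows that, for well separated components, population first order EM converges geometrically to $\theta^*=(\alpha^*,\mu^*,\sigma^{*2})$ from an explicit ball. A second theorem carries the result over to samples.

Their proof verifies the three hypotheses of a general theorem of \citet{bwy}. Strong concavity and Lipschitz smoothness come from two case analyses of the principal minors of a Hessian. Gradient smoothness comes from a matrix factorization and three moment bounds, obtained by cutting the line into three regions and estimating Gaussian tails. The sample result uses a second general theorem and covering numbers for two classes of functions. We know of no other proof. \citet{yan} and \citet{segol} study first order EM with known weights and variances. \citet{kwon} and \citet{bing} let all parameters be unknown, in much more general mixtures, but analyze EM with an exact M-step. So do \citet{balanov}, who obtain global convergence on the line when the variance is known.

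Here we work directly with the update. The EM gradient equals $-A(\theta-\theta^*)+R$, where $A$ is diagonal except for one entry, so that $\nu$ and $L$ can be checked by inspection. The remainder $R$ is controlled by one inequality, valid for both components and every value of $\xi$. This makes concavity, the partition of the line and the general convergence theorems unnecessary.

Several ingredients are borrowed. Comparing with the complete-data gradient, applying the mean value theorem to the posterior weight, and treating the sample iteration as a perturbation are ideas of \citet{bwy}, also used by \citet{dang}. Bounding a logistic function by an exponential and integrating, in the manner of a Chernoff bound, appears for symmetric mixtures with known variance in \citet{dtz} and \citet{qian}. The relation between a gradient step and an exact EM step, which we use for the weight, goes back to \citet{xujordan}. The equicontinuity argument for samples is classical \citep[see, e.g.,][]{andrews}.

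Section~\ref{sec:back} fixes notation, Section~\ref{sec:approach} derives the identity, and Section~\ref{sec:theory} states the guarantees and compares them with the original ones. A short discussion follows in Section~\ref{sec:disc}. The proofs are completed in the Supplementary Material below.

\section{Technical background}\label{sec:back}

Write $v=\sigma^2$, $v^*=\sigma^{*2}$, $\theta=(\alpha,\mu,v)$ and $p=1-\alpha^*$. We represent \eqref{model} as $\xi=\mu^*z+\epsilon$, with $z\sim\mathrm{Bernoulli}(p)$ and $\epsilon\sim N(0,v^*)$ independent. All expectations refer to this law, gradients are taken in $\theta$, and $\|\cdot\|$ is the Euclidean norm or its operator norm. The complete-data density is
\[
\phi_\theta(\xi,z)=\alpha^{1-z}(1-\alpha)^z(2\pi v)^{-1/2}\exp\{-(\xi-z\mu)^2/(2v)\}.
\]
The posterior log-odds and the posterior probability of a spike are
\[
t_\theta=\log\frac{\phi_\theta(\xi,1)}{\phi_\theta(\xi,0)}
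=\log\frac{1-\alpha}{\alpha}+\frac{\mu}{v}\Big(\xi-\frac\mu2\Big),
\qquad w_\theta=\frac1{1+e^{-t_\theta}} .
\]
The EM objective is thus $Q(\theta|\theta')=\E[\log\phi_\theta(\xi,0)+w_{\theta'}t_\theta]$. Both $\log\phi_\theta(\xi,0)$ and $t_\theta$ are polynomials in $\xi$ with smooth coefficients, so we may differentiate under the expectation. The gradient in the first argument, at $\theta'=\theta$, is
\[
G(\theta)=\E\,\psi_\theta(\xi),\qquad \psi_\theta(\xi)=\nabla\log\phi_\theta(\xi,0)+w_\theta\nabla t_\theta .
\]
For independent draws $\xi_1,\xi_2,\ldots$ from \eqref{model}, put $G_n(\theta)=n^{-1}\sum_{i=1}^n\psi_\theta(\xi_i)$. The population and sample first order EM iterations with step size $s$ are
\[
\theta_{k+1}=\theta_k+sG(\theta_k),\qquad \theta_{n,k+1}=\theta_{n,k}+sG_n(\theta_{n,k}),\qquad \theta_{n,0}=\theta_0 .
\]
Changing the signs of $\xi$, $\mu$ and $\mu^*$ preserves both iterations and all distances, so we take $\mu^*$ to be positive.

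\section{The log-odds approach}\label{sec:approach}

Since $\log\phi_\theta(\xi,z)=\log\phi_\theta(\xi,0)+zt_\theta$ and $\E[z\,|\,\xi]=w_{\theta^*}$, we have
\[
G(\theta)=\E\,\nabla\log\phi_\theta(\xi,z)+R,\qquad R=\E\big[(w_\theta-w_{\theta^*})\nabla t_\theta\big].
\]
The first term is
\[
\E\left(\frac{1-z-\alpha}{\alpha(1-\alpha)},\ \frac{z(\xi-\mu)}{v},\ \frac{(\xi-z\mu)^2-v}{2v^2}\right)^{\!\top},
\]
and $\E z=p$, $\E[z(\xi-\mu)]=p(\mu^*-\mu)$, $\E(\xi-z\mu)^2=v^*+p(\mu-\mu^*)^2$. This gives the exact identity
\begin{equation}\label{identity}
G(\theta)=-A(\theta-\theta^*)+R,\qquad
A=\begin{bmatrix}d_1&0&0\\0&d_2&0\\0&-c&d_3\end{bmatrix},
\end{equation}
where
\[
d_1=\frac1\alpha+\frac1{1-\alpha},\qquad d_2=\frac pv,\qquad d_3=\frac1{2v^2},\qquad c=\frac{p(\mu-\mu^*)}{2v^2}.
\]
One EM step therefore multiplies the error by $I-sA$ and adds $sR$. It remains to bound these two objects uniformly in $\theta$.

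\section{Theoretical remarks and guarantees}\label{sec:theory}

Fix a radius $0<r<\min\{\mu^*,v^*\}$ and a cutoff $0<\omega\le p/4$, which may be as small as desired. The set of initial values is the compact convex set
\[
K=\{\theta:\ \|\theta-\theta^*\|\le r,\ \ \omega\le\alpha\le1-\omega\}.
\]
With $a=(p-r)\vee\omega$ and $\kappa=pr/(v^*-r)^2$, the constants of \citet{dang} are
\begin{align*}
\nu&=\min\left\{\frac1{(\alpha^*+r)^2}\vee1,\ \ \frac{v^*-r}{2(v^*+r)^3}-\kappa,\ \ \frac p{v^*+r}-\kappa\right\},\\
L&=\max\left\{\frac{\alpha^*}{((\alpha^*-r)\vee0.5)^2}+\frac p{a^2},\ \ \frac{pv^*}{(v^*-r)^2},\ \ \frac{v^*+r}{2(v^*-r)^3}+\frac p{v^*-r}\right\},
\end{align*}
and their step size is $s=2/(L+\nu)$. They specify $\gamma$ only through its order. We set $b=2(\mu^*+\sigma^*)$ and take
\[
\gamma=\frac{11H^2}{a}\exp\left(-\frac{(\mu^*-r)^2}{8v^*}\right),\qquad
H=\frac2a+\frac b{v^*-r}+\frac{b^2}{(v^*-r)^2}.
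\]

\begin{theorem}[\textbf{Population level guarantee}]\label{thm1}
Suppose that $\nu>0$. Then $\nu\le L$ and, for an absolute constant $C$,
\begin{equation}\label{order}
\gamma\le\frac C{a^3}\,\frac{\mu^{*4}}{\sigma^{*8}}\exp\left(-\frac{\mu^*-r}{\sigma^{*2}+r}\right)
\qquad\text{whenever }\mu^*\ge\max\{8+r,\sigma^{*2}\}.
\end{equation}
If $\gamma<\nu$, then for every $\theta_0\in K$ the population iterates stay in $K$ and
\begin{equation}\label{rate}
\|\theta_k-\theta^*\|\le\left(1-\frac{2\nu-\gamma}{L+\nu}\right)^{k}\|\theta_0-\theta^*\|,\qquad k=1,2,\ldots
\end{equation}
\end{theorem}

Three comments relate this statement to Theorem~1 of \citet{dang}. First, \eqref{rate} is their conclusion, under their condition $\gamma<\nu$. Their order for $\gamma$ is that of \eqref{order} with $\mu^{*5}$ in place of $\mu^{*4}$. Our $\gamma$ is thus of smaller order as $\mu^*\to\infty$, whatever the implied constant. Dependence on $a$ is also present in their argument, through factors $1/\{\alpha(1-\alpha)\}$.

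Second, they take $\theta_0$ in the ball of radius $r$, and their proof reads this as including $0.5\le\alpha\le1-\omega$ for an arbitrarily small $\omega$. This is the origin of the truncations in $L$. The set $K$ contains all such points, and any point of the ball with $0<\alpha<1$ lies in $K$ for small enough $\omega$. We also prove that the iterates respect the cutoff, which their argument leaves implicit.

Third, their proof likewise assumes $r<\min\{\mu^*,v^*\}$, and derives the order of $\gamma$ for large $\mu^*$. Section~\ref{sec:hyp} shows that the cutoff cannot be dropped, and that a large ratio $\mu^*/\sigma^{*2}$ alone would not suffice. It also covers the case where this ratio grows because $\sigma^*\to0$ with $\mu^*$ fixed.

\begin{theorem}[\textbf{Sample level guarantee}]\label{thm2}
Suppose that $\gamma<\nu$, and let $\eta_n=\sup_{\theta\in K}\|G_n(\theta)-G(\theta)\|$. Then $\eta_n\to0$ almost surely. On the event $\{\eta_n\le\nu r/2\}$, for all $\theta_0\in K$ and all $k$,
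\[
\|\theta_{n,k}-\theta^*\|\le\left(1-\frac{2\nu-\gamma}{L+\nu}\right)^{k}\|\theta_0-\theta^*\|+\frac{2\eta_n}{\nu}.
\]
For each $\delta\in(0,1)$, this event has probability at least $1-\delta$ once $n$ is large enough.
\end{theorem}

This implies Theorem~2 of \citet{dang}, which has the larger factor $1-(2\nu-2\gamma)/(L+\nu)$ and whose proof also requires large $n$.

\section{Discussion}\label{sec:disc}

Strong concavity and smoothness compare all pairs of points in a ball, whereas convergence requires only a comparison of each point with $\theta^*$. In model \eqref{model} that comparison is available in the closed form \eqref{identity}, and the overlap between the components enters through a single scalar, the log-odds. Like the original theorems, our results concern independent draws from the mixture. They do not address the effect of replacing these draws with residuals from a fitted spline.

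\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs and technical details}

\subsection{Proof of Theorem \ref{thm1}}

Let $\theta\in K$. Both $\alpha$ and $1-\alpha$ are at least $a$, and $a\le p$. The third entry in the definition of $\nu$ has the sign of $v^*-3r$. Hence $r<v^*/3$ and $\nu r\le pr/(v^*+r)\le p/4$.

\medskip\noindent\textbf{P1) The linear part.}
Comparing the entries of $A$ with the definitions of $\nu$ and $L$, we see that
\[
\nu<4\le d_1\le\frac1a+\frac1{1-a}\le\frac p{a^2}+\frac1{\alpha^*}\le L
\]
and
\[
\min\{d_2,d_3\}\ge\nu+\kappa,\qquad d_2+d_3\le L,\qquad |c|\le\kappa .
\]
In particular, $d_2,d_3\in[\nu+\kappa,L-\kappa]$. Since $sL-1=1-s\nu$, the first diagonal entry of $I-sA$ is at most $1-s\nu$ in absolute value, and the other two are at most $1-s\nu-s\kappa$. The off-diagonal entry adds at most $s\kappa$ to the norm of the lower $2\times2$ block. Therefore
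\begin{equation}\label{linear}
\|I-sA\|\le1-s\nu .
\end{equation}

\medskip\noindent\textbf{P2) The remainder.}
Put $m=\mu^*-r$ and $\lambda=m/(2v^*)$, so that $0<\lambda\le\mu/v$. The point $\mu/2$ is at distance at least $m/2$ from both $0$ and $\mu^*$. Thus $|\xi-\mu/2|\ge m/2-|\epsilon|$ for either value of $z$, and
\[
w_\theta(1-w_\theta)\le e^{-|t_\theta|}\le a^{-1}e^{-\lambda|\xi-\mu/2|}\le a^{-1}e^{\lambda|\epsilon|-\lambda m/2}.
\]
Moreover $\mu\le b$, and both $|\xi-\mu|$ and $|\xi-\mu/2|$ are at most $b+|\epsilon|\le be^{|\epsilon|/b}$, so
\[
\|\nabla t_\theta\|\le d_1+\frac{|\xi-\mu|}{v}+\frac{\mu|\xi-\mu/2|}{v^2}\le He^{|\epsilon|/b}.
\]
These two bounds hold throughout the convex set $K$, and $\nabla w_\theta=w_\theta(1-w_\theta)\nabla t_\theta$. Applying the mean value theorem to $w_\theta-w_{\theta^*}$, and then $\E e^{x|\epsilon|}\le2e^{v^*x^2/2}$, we get
\begin{align}
\|R\|&\le\frac{H^2}a\,e^{-\lambda m/2}\,\E e^{(\lambda+2/b)|\epsilon|}\,\|\theta-\theta^*\|\nonumber\\
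&\le\frac{2H^2}a\exp\left(-\frac{m^2}{8v^*}+\frac mb+\frac{2v^*}{b^2}\right)\|\theta-\theta^*\|
\le\frac\gamma2\|\theta-\theta^*\|,\label{remainder}
\end{align}
because $m/b+2v^*/b^2\le1$ and $4e<11$.

If $\mu^*\ge\max\{8+r,v^*\}$, then $b\le4\mu^*$ and $b/(v^*-r)\le6\mu^*/v^*$, so $H\le23a^{-1}(\mu^*/v^*)^2$. Also $m^2/(8v^*)\ge m/(v^*+r)$. This proves \eqref{order}.

\medskip\noindent\textbf{P3) One step.}
Now let $\gamma<\nu$ and
\[
\rho=1-s\nu+\frac{s\gamma}2=1-\frac{2\nu-\gamma}{L+\nu},\qquad\text{so that}\quad 0\le\rho\le1-\frac{s\nu}2 .
\]
To serve both theorems, we allow a perturbation $h$ with $\|h\|\le\nu r/2$ and put $\theta^+=\theta+s\{G(\theta)+h\}$. By \eqref{identity}, \eqref{linear} and \eqref{remainder},
\begin{equation}\label{step}
\|\theta^+-\theta^*\|\le\rho\|\theta-\theta^*\|+s\|h\|\le r .
\end{equation}
We claim that $\theta^+\in K$. If $a=p-r$, then $K$ is the whole ball and we are done. Otherwise $a=\omega$, and $sd_1\le(2\omega^2/p)(2/\omega)\le1$. The first coordinate $u$ of $R+h$ satisfies $|u|\le\nu r\le p/4$, and by \eqref{identity}
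\[
\alpha^+=(1-sd_1)\,\alpha+sd_1\,(\alpha^*+u/d_1).
\]
As $\alpha^*\in[p,1-p]$ and $\omega\le p/4$, this is a convex combination of two points of $[\omega,1-\omega]$. The claim follows, and iterating \eqref{step} with $h=0$ gives \eqref{rate}. \qed

\subsection{Proof of Theorem \ref{thm2}}

The derivative of $\psi_\theta(\xi)$ in $\theta$ is
\[
\nabla^2\log\phi_\theta(\xi,0)+w_\theta\nabla^2t_\theta+w_\theta(1-w_\theta)\nabla t_\theta\nabla t_\theta^\top .
\]
On the compact set $K$ its norm is at most $M(1+\xi^2)$ for some constant $M$. Hence $G_n-G$ is Lipschitz on $K$ with constant $M(2+\E\xi^2+n^{-1}\sum_i\xi_i^2)$. By the strong law of large numbers, almost surely these constants are bounded and $G_n-G\to0$ on a countable dense subset of $K$. Compactness then gives $\eta_n\to0$ almost surely, and so $\mathbb P(\eta_n\le\nu r/2)\to1$.

On this event, P3 applies at every step with $h=G_n(\theta_{n,k})-G(\theta_{n,k})$. Iterating \eqref{step} gives
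\[
\|\theta_{n,k}-\theta^*\|\le\rho^k\|\theta_0-\theta^*\|+\frac{s\eta_n}{1-\rho},
\]
and $s/(1-\rho)\le2/\nu$. \qed

\subsection{Remarks on the hypotheses}\label{sec:hyp}

The proofs above do not use this subsection. With $\Lambda=\exp\{\mu^*(\xi-\mu^*/2)/v^*\}$, the first coordinate of $G(\alpha,\mu^*,v^*)$ is
\[
g(\alpha)=\E\,\frac{1-\Lambda}{\alpha+(1-\alpha)\Lambda}.
\]

\emph{The cutoff is needed.} Suppose $r>p$. As $\alpha\uparrow1$, dominated convergence gives $g(\alpha)\to-p(e^{\mu^{*2}/v^*}-1)$. The step size does not depend on $\mu^*$. So for large $\mu^*$, one step from a point of the ball with $\alpha$ close enough to $1$ produces a negative weight.

\emph{A large ratio $\mu^*/\sigma^{*2}$ is not enough by itself.} Take $\mu^*=(\sigma^*)^{3/2}$ and $r=v^*/5$, and let $\sigma^*\to0$. The ratio diverges, but $\Lambda\to1$ in probability, so $g'(\alpha^*)=-\E[(1-\Lambda)^2/(\alpha^*+p\Lambda)^2]\to0$ by bounded convergence. On the other hand, \eqref{rate} with any $\gamma<\nu$ would force $|g'(\alpha^*)|\ge\nu/2$, and here $\nu\to1/\alpha^{*2}$.

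\emph{Small noise.} Fix $\alpha^*$, $\omega$ and any $\mu^*>0$, and let $\sigma^*\to0$ with $\nu>0$. Eventually $K$ is the whole ball. Uniformly on it, $d_1$ stays bounded, $d_2\to\infty$, $d_3/d_2\to\infty$ and $|c|\le d_2/4$. Since $d_2+d_3\le L$, eventually $d_1\in[4,L-4]$ and $d_2,d_3\in[4+|c|,L-4-|c|]$. As $sL\le2$, the argument of P1 gives $\|I-sA\|\le1-4s$. Finally $\gamma\to0$ and $\nu\le1/\alpha^{*2}<4$, so the contraction factor $1-4s+s\gamma/2$ is eventually below $1-s\nu$. In this regime \eqref{rate} therefore holds even with $0$ in place of $\gamma$.

\end{document}
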